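# Stable Core Chasing and Fixed-Order Linear Recurrences in Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its square roots are removed, a unitary or symmetric tridiagonal QR sweep reduces to two linear recurrences of order two. Parallel prefix evaluates such recurrences in logarithmic depth, but it is unstable. We show that the loss of stability is avoidable. A linear recurrence of length $n$ and any fixed order can be evaluated deterministically, in working precision, with $O(n)$ operations and depth $O(\log n)$. The componentwise backward error is a multiple of the unit roundoff that is independent of $n$ and of the data. We assume the standard model of arithmetic, without overflow or underflow, and a unit roundoff below a threshold depending only on the order. For nonsingular homogeneous recurrences of order two the algorithm is explicit. It gives square-root-free single-shift QR sweeps of logarithmic depth, with small structured mixed errors, for unreduced unitary Hessenberg and symmetric tridiagonal matrices. The general algorithm comes from resolution of singularities, and its constants are not estimated.

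## 1. Introduction

Removing the square roots from a QR sweep has a side effect. The quantities passed from one rotation to the next then satisfy linear fractional recurrences, and these can be written as products of $2\times2$ matrices. In exact arithmetic the products can be regrouped, so a sweep that appears to need $n$ consecutive steps needs only $O(\log n)$.

Square-root-free sweeps go back to Ortega and Kaiser [17] for symmetric tridiagonal matrices. For unitary Hessenberg matrices they are due to Gragg [9, 10], with an error analysis by Stewart [22]. Esquivel-Rosado, Aurentz, Barbarino and Quintana [1] recently derived such a sweep from a symmetry of the core-chasing algorithm of [2], and proved that each turnover commits an error of the order of the unit roundoff $\mu$. They motivate their work by the latency of the square root. Their algorithm shortens each link in the chain of dependent operations, but the chain still has $n$ links.

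Shortening the chain is an old idea. Kogge and Stone [14] did so for linear recurrences, Sameh and Kuck [21] for tridiagonal QR, and Sameh and Brent [20] for triangular systems. The same regrouping is now used in sequence models [8]. Its weakness is rounding error. Demmel [5] described a general trade-off between parallelism and stability, and Mathias [16] showed that parallel prefix can be very inaccurate for Sturm sequences; see also [11, 19]. Bar-On and Codenotti [3] proposed a divide-and-conquer QR step and reported it to be stable. The related Cholesky algorithm of [4] is proved backward stable provided that two computed values agree at each block boundary, which extra precision can ensure. Extra precision is also the remedy for several recursive algorithms in [7]. We know of no published method of logarithmic depth that matches the sequential guarantee for all data in working precision.

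This paper gives one. For the recurrence $x_k=A_kx_{k-1}+b_k$ in $\mathbb R^d$, with $d$ fixed and $\mu\le\mu_d$, we compute in $O(n)$ operations and depth $O(\log n)$ vectors satisfying

$$
\widehat x_k=(A_k+\Delta A_k)\widehat x_{k-1}+b_k+\Delta b_k,\qquad
|\Delta A_k|\le C_d\,\mu|A_k|,\quad |\Delta b_k|\le C_d\,\mu|b_k|.
$$

The inequalities are entrywise. Apart from the value of $C_d$, this is the error bound of the sequential loop. The work and depth are optimal up to constants, since $x_n$ depends on all the data. We make no assumption on signs or conditioning, but we do exclude overflow and underflow.

In Section 2 we write the QR sweeps as linear recurrences and show how ordinary prefix fails. In Section 3 we reduce the problem to a local one, the *fusion* of two matrices whose minors are known to high relative accuracy.

In Section 4 we solve the local problem for nonsingular matrices of order two by explicit formulas. This is all that the QR sweeps need. In Section 5 we solve it for every order, by showing that a blow-up of an algebraic variety can be carried out stably in floating-point arithmetic and then applying Hironaka's theorem.

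Finally, in Section 6 we prove the stability theorems for recurrences, banded triangular systems, QR sweeps and Sturm counts.

## 2. The Sweep as a Linear Recurrence

### 2.1. The square-root-free turnover

Let $U=U_1\cdots U_n$ be an unreduced unitary upper Hessenberg matrix. For $k<n$ the core transformation $U_k$ has the active block

$$
\begin{bmatrix}u_k&-v_k\\ v_k&\overline u_k\end{bmatrix},\qquad |u_k|^2+v_k^2=1,\quad v_k>0,
$$

and $U_n=\operatorname{diag}(1,\dots,1,u_n)$. As in [1], a doubled letter denotes a stored square. Thus $vv_k=v_k^2$, and we put $vv_n=0$.

For a unimodular shift $\rho$, the $k$th turnover of [1, Corollary 4.1] is

$$
\begin{gathered}
z_k=1+\overline\omega_{k-1}u_k,\qquad nn_k=cc_{k-1}|z_k|^2+vv_k,\\
\omega_k=-\rho\,\omega_{k-1}z_k/\overline z_k,\qquad cc_k=cc_{k-1}|z_k|^2/nn_k,\qquad ss_k=vv_k/nn_k,\\
\widehat u_{k-1}=\overline\rho\,(ss_{k-1}u_k-cc_{k-1}\omega_{k-1}),\qquad \widehat{vv}_{k-1}=ss_{k-1}nn_k .
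\end{gathered}\tag{2.1}
$$

We start from $\omega_0=-\rho$, $cc_0=1$ and $ss_0=0$. Then $k=1$ produces the first rotation of the sweep, and its third line is discarded. For $k=n$ the second line is omitted. The parameters of the QR iterate are $\widehat u_k$ and $\widehat{vv}_k$ for $k<n$, together with $\widehat u_n=\det U=u_n$.

The following linear form of (2.1) is a rescaled Szegő recurrence, as used in [9].

**Lemma 2.1 (Linear Form of the Sweep).** *Let $\kappa\neq0$ satisfy $\kappa/\overline\kappa=-\rho$. Put $\delta_k=|\kappa|^2vv_k$, $w_0=\kappa$, $N_0=|\kappa|^2$, and*

$$
w_k=\kappa\,(w_{k-1}+u_k\overline w_{k-1}),\qquad N_k=|w_k|^2+\delta_kN_{k-1}.\tag{2.2}
$$

*Then the variables of (2.1) are*

$$
\omega_k=\frac{w_k}{\overline w_k},\qquad cc_k=\frac{|w_k|^2}{N_k},\qquad ss_k=\frac{\delta_kN_{k-1}}{N_k},\qquad nn_k=\frac{N_k}{|\kappa|^2N_{k-1}}.\tag{2.3}
$$

*Proof.* For $k<n$ we have $|u_k|<1$, so $w_k\ne0$. The formulas for $\omega_0$ and $cc_0$ hold. If those for $\omega_{k-1}$ and $cc_{k-1}$ hold, then $z_k=w_k/(\kappa w_{k-1})$ and

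$$
cc_{k-1}|z_k|^2=\frac{|w_k|^2}{|\kappa|^2N_{k-1}}.
$$

Substitution in (2.1) gives (2.3). ∎

The first recurrence in (2.2) is linear over $\mathbb R$. Identifying $\mathbb C$ with $\mathbb R^2$, the map $w\mapsto w+u\overline w$ has the matrix

$$
M(u)=\begin{bmatrix}1+\operatorname{Re}u&\operatorname{Im}u\\ \operatorname{Im}u&1-\operatorname{Re}u\end{bmatrix},\qquad \det M(u)=1-|u|^2=vv.
$$

### 2.2. Connection to symmetric tridiagonal QR

Let $T$ have diagonal entries $a_k$ and squared off-diagonal entries $bb_k>0$, and put $bb_0=1$, $bb_n=0$. For a real shift $\rho$, let $\chi_{-1}=0$, $\chi_0=N_0=1$, and

$$
\chi_k=(a_k-\rho)\chi_{k-1}-bb_{k-1}\chi_{k-2},\qquad N_k=\chi_k^2+bb_kN_{k-1}.\tag{2.4}
$$

The $\chi_k$ are the leading principal minors of $T-\rho I$. With $\gamma_k=\chi_k\chi_{k-1}/N_{k-1}$, the standard square-root-free formulas [18, Section 8.15] become

$$
\widehat a_k=\gamma_k+a_{k+1}-\gamma_{k+1},\qquad
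\widehat{bb}_k=bb_k\frac{N_{k-1}N_{k+1}}{N_k^2}\quad(k<n),\qquad
\widehat a_n=\gamma_n+\rho.\tag{2.5}
$$

Here $N_k/N_{k-1}$ is the square of the $k$th diagonal entry of the triangular factor of $T-\rho I$. Since $\chi_j^2\le N_j$, it follows that $|\gamma_k|\le\|T-\rho I\|$.

### 2.3. Floating-point arithmetic

We assume only that

$$
\operatorname{fl}(x\circ y)=(x\circ y)(1+\epsilon),\qquad|\epsilon|\le\mu,\qquad\circ=+,-,\ast,/.
$$

Comparisons and sign changes are exact, and fixed rational constants are available with relative error at most $\mu$. The errors $\epsilon$ may be chosen by an adversary. In particular, we do not simulate higher precision.

The model excludes overflow and underflow, and long products do need a wider exponent range than (2.1). In a binary format with $p$-bit significands, one operation at most doubles the largest exponent magnitude and adds $O(p)$ to it. For a computation of depth $O(\log n)$, an additional $O(\log n+\log p)$ exponent bits therefore suffice.

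We write $x\approx y$ when $x=y(1+O(\mu))$, entry by entry for arrays. This relation preserves signs and zeros. Implied constants never depend on $n$ or on the data, and $\mu$ is assumed small relative to them. A *bounded algorithm* uses $O(1)$ arithmetic operations and comparisons. The *depth* of a computation is the length of its longest chain of dependent operations.

**Example 2.2 (Instability of Ordinary Prefix).** Use binary rounding to nearest, let $0<\epsilon<\mu/2$ be a floating-point number, and take

$$
A_1=\begin{bmatrix}1&1\\0&\epsilon\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
x_0=\begin{bmatrix}-1\\1\end{bmatrix}.
$$

Then $x_1=(0,\epsilon)^T$ is computed exactly. All four entries of $\operatorname{fl}(A_2A_1)$ equal one, so prefix returns $\widehat x_2=0$. The equation $\widehat x_2=(A_2+\Delta A_2)x_1$ forces $\Delta A_2$ to cancel the whole second column of $A_2$.

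Two things have gone wrong. Rounding the product destroyed its determinant, and $\widehat x_2$ was computed without reference to $x_1$. The next section repairs both.

## 3. Links and Records

For real $d\times d$ matrices we write $A\simeq A'$ if each minor of $A$, including each entry, is $\approx$ the corresponding minor of $A'$. We say that $A$ *links* $\xi$ to $\eta$ if

$$
\xi\approx x,\qquad\eta\approx Ax\qquad\text{for some }x\in\mathbb R^d.
$$

Equivalently, $\eta=DAD'\xi$ with diagonal matrices $D,D'=I+O(\mu)$.

### 3.1. Pivoting

Let $r_1,\dots,r_m$ be row vectors spanning $\mathbb R^d$, with $m\le3d$. For a set $J$ of $d$ indices, let $\Delta_J$ be the determinant of the corresponding rows. A *table* of the rows is an array of floating-point numbers $t_J\approx\Delta_J$. If $\Delta_J\neq0$ and $l\notin J$, Cramer's rule gives

$$
r_lx=\sum_{i\in J}\pm\frac{\Delta_{J-i+l}}{\Delta_J}\,r_ix,\tag{3.1}
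$$

with signs determined by the indices. The next lemma chooses $J$ so that these sums have no serious cancellation. The choice is the familiar maximal-volume rule [13], applied after scaling by the solution.

**Lemma 3.1 (Pivoting).** *Suppose that $y_l\approx r_lx$ for $l\le m$ and some $x$.*

*(a) (Transfer.) If rows $r'_l$ have determinants $\Delta'_J\approx\Delta_J$ for all $J$, then $y_l\approx r'_lx'$ for $l\le m$ and some $x'$.*

*(b) (Extension.) From $y$ and a table of $r_1,\dots,r_{m+1}$, a bounded algorithm computes $y_{m+1}$ such that $y_l\approx r_lx'$ for $l\le m+1$ and some $x'$.*

*(c) (Refresh.) From $y$ and a table with relative errors at most $c_0\mu$, a bounded algorithm computes $y^\circ\approx y$ such that $|y_l^\circ-r_lx'|\le c_1\mu|r_lx'|$ for $l\le m$ and some $x'$. The constant $c_1$ depends only on $c_0$ and $d$, and not on the constant in the hypothesis on $y$.*

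*Proof.* Among the sets $J\subset\{1,\dots,m\}$ with $t_J\ne0$, retain those containing the most indices $i$ with $y_i=0$. Among these, choose one maximizing the computed value of

$$
|t_J|\Big/\prod_{i\in J,\ y_i\ne0}|y_i|.
$$

For (a), use the exact determinants in this rule.

Consider a nonzero term of (3.1), with $l\le m$. Then $y_i\ne0$ and $t_{J-i+l}\ne0$. We must have $y_l\neq0$, since otherwise $J-i+l$ would contain more zeros than $J$. Hence $J-i+l$ was a candidate, and maximality gives

$$
\left|\frac{\Delta_{J-i+l}}{\Delta_J}\,r_ix\right|\le(1+O(\mu))\,|r_lx|.\tag{3.2}
$$

Relative changes of size $O(\mu)$ in the terms of (3.1) therefore cause a relative change of size $O(\mu)$ in the sum.

For (a), define $x'$ by $r_i'x'=r_ix$ for $i\in J$, and compare (3.1) for the two sets of rows.

For (b), evaluate (3.1) with $l=m+1$, using $t$ and $y$. The computed result is exactly

$$
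y_{m+1}=\sum_{i\in J}\pm\frac{\Delta_{J-i+(m+1)}}{\Delta_J}(1+\epsilon_i)\,r_ix,\qquad\epsilon_i=O(\mu).
$$

Define $x'$ by $r_ix'=(1+\epsilon_i)r_ix$ for $i\in J$. Then $y_{m+1}=r_{m+1}x'$, however much cancellation occurred in this last sum. By (3.2), $r_lx'\approx r_lx$ for $l\le m$.

For (c), keep $y_i$ for $i\in J$ and define $x'$ by $r_ix'=y_i$. Recompute the other entries from (3.1). By (3.2), $r_lx'\approx r_lx$, and each term of the expansion of $r_lx'$ is at most $2|r_lx'|$ in modulus. The table and the arithmetic give each term a relative error of at most $(2c_0+d+2)\mu$. Thus $c_1=2d(2c_0+d+2)$ will do. ∎

The determinants of the $2d$ rows of $I$ and $A$ are, up to sign, the number $1$ and the minors of $A$. By (a), if $A\simeq A'$ and $A$ links $\xi$ to $\eta$, then so does $A'$.

### 3.2. Fusion schemes

**Definition 3.2 (Fusion Scheme).** A *fusion scheme* specifies when an array of bounded size is a *record* of a $d\times d$ matrix, and provides two bounded algorithms.

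- **(F1)** From a record of $A$, the first computes all minors of $A$ with relative error at most $c_0\mu$, for a fixed $c_0$.
- **(F2)** From records of $A$ and $B$, the second computes a table of the $3d$ rows of $I$, $B'$ and $A'B'$, and a record of $C$, for some matrices
$$A'\simeq A,\qquad B'\simeq B,\qquad C\simeq A'B'.$$

The output of (F2) must be a record in exactly the same sense as its inputs. This prevents the constants from growing under repeated fusion.

### 3.3. The tree

Fusion moves the rounding errors of a block of steps to the ends of its two parts. In a balanced tree, one position can be an end of $\log_2n$ blocks. We use a tree in which each position is an end of only a bounded number.

**Theorem 3.3 (Linking in Logarithmic Depth).** *Fix a fusion scheme. From records of $A_1,\dots,A_n$ and a floating-point vector $x_0$, one can compute $x_1,\dots,x_n$ such that $A_k$ links $x_{k-1}$ to $x_k$ for every $k$. The computation takes $O(n)$ operations and has depth $O(\log n)$.*

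*Proof.* A node $(i,j]$ stands for the steps $i+1,\dots,j$, and the root is $(0,n]$. A node with $j-i\ge2$ at distance $h$ from the root is split into $(i,l]$ and $(l,j]$, where

$$
l=\begin{cases}i+1,&h\equiv0\pmod 3,\\ j-1,&h\equiv1\pmod 3,\\ \lfloor(i+j)/2\rfloor,&h\equiv2\pmod 3.\end{cases}
$$

The tree has $2n-1$ nodes and height at most $3\lceil\log_2n\rceil$. The nodes with a given left endpoint form a chain of successive left children. This chain has at most four nodes, because a split with $h\equiv0$ produces a leaf on the left. The same bound holds for right endpoints.

In an upward pass, apply (F2) at each internal node, with $B$ from the left child and $A$ from the right child. Store the table and the record.

In a downward pass, we give each node vectors $\xi,\eta$ that are linked by its matrix with relative errors at most $c_1\mu$. At the root, start from $\xi=x_0$, obtain $\eta$ by $d$ extensions, and refresh. The required table comes from (F1).

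Suppose an internal node has its vectors. Its matrix $C$ links $\xi$ to $\eta$, so by transfer $A'B'$ does too. Starting from the rows of $I$ and $A'B'$, perform $d$ extensions with the stored table. They give $\zeta$ such that

$$
\xi\approx x,\qquad\zeta\approx B'x,\qquad\eta\approx A'B'x
$$

for some $x$. By transfer, $B$ links $\xi$ to $\zeta$ and $A$ links $\zeta$ to $\eta$. Refresh these two pairs and pass them to the children. Every node starts with the same constants $c_0$ and $c_1$, so all implied constants are uniform over the tree.

Each position $0<k<n$ is the splitting point of exactly one node. Let $x_k$ be the vector $\zeta$ computed there, and let $x_n$ be the root's $\eta$. The vectors at the leaf $(k-1,k]$ arise from $x_{k-1}$ and $x_k$ by at most four refreshes each. They are therefore $\approx x_{k-1}$ and $\approx x_k$, and they are linked by $A_k$. ∎

As in the back substitution of cyclic reduction, each new vector is determined from both ends of its block.

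## 4. An Explicit Fusion of Order Two

A *record* of a nonsingular $2\times2$ matrix consists of five floating-point numbers that approximate its entries and its determinant with relative errors at most $4\mu$. Storing the determinant plays the same role as storing $vv$ beside $u$. As in [1, Section 4.2], the redundant data must be renormalized.

**Lemma 4.1 (Renormalization).** *From approximations with relative error $O(\mu)$ to the entries and determinant of a nonsingular $2\times2$ matrix $C_0$, a bounded algorithm computes a record of some $C\simeq C_0$.*

*Proof.* Let the approximations be $\left[\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right]$ and $\Delta$. Suppose the computed products satisfy $|ae|\ge|bc|$. The other case follows by interchanging the columns.

Nonsingularity gives $ae\ne0$. Let $C$ have the exact entries $a,b,c$ and $(\Delta+bc)/a$, so that $\det C=\Delta$. Since $|\Delta|+|bc|\le(3+O(\mu))|ae|$, we have $\Delta+bc\approx ae$. Hence $C\simeq C_0$. Moreover $|bc|\le(1+O(\mu))|\Delta+bc|$, so the last entry is computed with relative error at most $3\mu+O(\mu^2)\le4\mu$. ∎

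**Theorem 4.2 (Fusion of Order Two).** *These records admit a fusion scheme.*

*Proof.* Property (F1) is immediate. For (F2), write $[r,c]$ for the determinant of two rows. This is the product of $r$ with a quarter-turn of $c^T$. Lemma 3.1 therefore applies to the numbers $[r_l,c]$, with an unknown row $c$ in place of $x$.

Let $e_i$, $b_i$ and $c_i$ be the rows of $I$, $B$ and $AB$. The record of $B$ gives a table of $e_1,e_2,b_1,b_2$. We compute the five products

$$
[b_1,c_i]=a_{i2}\det B,\qquad[b_2,c_i]=-a_{i1}\det B,\qquad[c_1,c_2]=\det A\,\det B\tag{4.1}
$$

with relative error $O(\mu)$.

Start from the values $[b_1,c_1]$ and $[b_2,c_1]$, and extend to $e_1$ and then to $e_2$. This completes a table of $e_1,e_2,b_1,b_2,c_1'$ for some row $c_1'$ with $[b_i,c_1']\approx[b_i,c_1]$.

The lists $b_1,b_2,c_1$ and $b_1,b_2,c_1'$ satisfy the hypothesis of transfer. Hence the three computed numbers in (4.1) that involve $c_2$ approximate the determinants of $b_1,b_2,c_1'$ with a single row. Extend them to $e_1$ and $e_2$. This completes a table of $e_1,e_2,b_1,b_2,c_1',c_2'$ for some $c_2'$.

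Put $B'=B$, and define $A'$ by requiring $A'B$ to have rows $c_1',c_2'$. The five numbers computed from (4.1) are still in the table, so $A'\simeq A$. The table also contains, up to sign, the entries and determinant of $A'B$. Lemma 4.1 turns these into a record of some $C\simeq A'B$. ∎

One fusion thus consists of five products, four extensions and one renormalization.

**Corollary 4.3 (Recurrences of Order Two).** *Let $A_1,\dots,A_n$ be nonsingular real $2\times2$ matrices whose entries and determinants are known with relative error $O(\mu)$. From $x_0$, an explicit algorithm with $O(n)$ operations and depth $O(\log n)$ computes vectors $x_k$ such that $A_k$ links $x_{k-1}$ to $x_k$.*

*Proof.* Apply Lemma 4.1 to each matrix, then Theorem 3.3, and then transfer. ∎

## 5. Fusion of Every Order

For $d=2$ the minors satisfy one relation, which Lemma 4.1 solves for a dominant term. For larger $d$ they satisfy many relations, and several can degenerate at once. We therefore replace the space of matrices by a smooth variety on which each minor is locally a monomial times a nonvanishing function, or the reciprocal of such a product. A record will be an approximate point of that variety.

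### 5.1. Approximate points

All varieties and maps in this section are defined over $\mathbb Q$. A *model* $(X,D)$ is a smooth, geometrically irreducible projective variety with a simple normal crossing divisor $D$, called its boundary. The set $X(\mathbb R)$ is compact.

A product of models is a model, with boundary $(D\times Y)\cup(X\times E)$. A *morphism of models* $\phi:(X,D)\to(Y,E)$ is a morphism with $\phi^{-1}(E)\subset D$ as sets.

A *chart* is an affine open set $V\subset X$ with a closed embedding $x=(x_1,\dots,x_N)$ into affine space. We require that its *boundary coordinates* $x_1,\dots,x_r$ have independent differentials on $V$, and that their product defines $D\cap V$. Every point lies in a chart: take local equations of the boundary components through the point, shrink $V$, and append generators of its coordinate ring.

A *format* is a finite list of charts together with a constant $K$. A *description* of $p\in X(\mathbb R)$ in this format consists of one of the charts, containing $p$, and a floating-point vector $\widehat x$ with

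$$
\|x(p)\|_\infty\le K,\qquad\|\widehat x-x(p)\|_\infty\le K\mu,\qquad|\widehat x_i-x_i(p)|\le K\mu|x_i(p)|\quad(i\le r).
$$

Each algorithm below is built for a given input format. Its output format does not depend on $p$ or $\mu$.

We write $p\sim q$ if the exact vector $x(q)$ satisfies these inequalities in place of $\widehat x$, in some format independent of the points and of $\mu$.

The basic example is $\mathcal P=(\mathbb P^1,\{0,\infty\})$, with the charts $t$ and $1/t$. Describing a finite point of $\mathcal P$ amounts to approximating it with relative error $O(\mu)$, and $\sim$ means $\approx$.

Two observations will be used repeatedly.

*Local form.* Suppose $\phi$ is regular near a real point $p_0$ and $\phi^{-1}(E)\subset D$ there. Take charts $x$ at $p_0$ and $y$ at $\phi(p_0)$. Each $y_j\circ\phi$ is a quotient $P(x)/Q(x)$ of polynomials with $Q\neq0$ at $p_0$. If $y_j$ is a boundary coordinate, then $y_j\circ\phi$ vanishes only on $D$. The local ring is a unique factorization domain, so

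$$
y_j\circ\phi=x_1^{\alpha_1}\cdots x_r^{\alpha_r}\,P(x)/Q(x),\qquad P,Q\ne0\text{ at }p_0.\tag{5.1}
$$

By compactness, morphisms of models preserve $\sim$. Taking $\phi$ to be the identity shows that $\sim$ can be tested in any chart in which the points are bounded. In particular, it can be chained a bounded number of times.

*Localization.* In each chart, the real points with $\|x\|_\infty\le K$ form a compact set. Suppose that for each such point $p_0$ we have a bounded algorithm valid in an open box about $x(p_0)$. Finitely many strictly smaller boxes cover the set. For small $\mu$, comparing $\widehat x$ with finitely many rational bounds then selects a valid algorithm. It therefore suffices to construct algorithms near each $p_0$.

**Lemma 5.1 (Evaluation).** *Let $\phi:(X,D)\to(Y,E)$ be a morphism of models. Fix finitely many charts $y$ of $Y$ and a number $R$ such that the sets $\|y\|_\infty<R$ cover $Y(\mathbb R)$. A bounded algorithm converts a description of $p$ into a description of $\phi(p)$ in one of these charts, with $\|y(\phi(p))\|_\infty<R$.*

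*Proof.* Near $p_0$, choose a chart with $\|y(\phi(p_0))\|_\infty<R$ and evaluate the local forms at $\widehat x$. On a small box, each quotient $P/Q$ is obtained with absolute error $O(\mu)$. In (5.1) the quotient is bounded away from zero, so its error is also relative. The monomial has relative error $O(\mu)$ because its factors do. ∎

### 5.2. Renormalization

**Lemma 5.2 (Renormalization on a Model).** *Every model has a format, called standard, with the following property. For any input format and all sufficiently small $\mu$, a bounded algorithm converts a description of $p$ into a standard description of some $q\sim p$.*

*Proof.* Fix charts and $R$ as in Lemma 5.1, and apply that lemma to the identity. We may then assume that $p$ is described in one of these charts, with $\|x(p)\|_\infty<R$.

Near a point $p_0$ with $\|x(p_0)\|_\infty\le R$, split the coordinates as $x=(s,w)$, where $s$ is a system of local coordinates containing $x_1,\dots,x_r$. By smoothness, there is a vector $g$ of polynomials vanishing on $V$ such that $\partial g/\partial w$ is invertible at $p_0$. Locally, $V(\mathbb R)$ is the graph $w=\psi(s)$ defined by $g=0$. Choose a finite cover by such neighborhoods once, independently of the input format.

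Keep $\widehat s$, and let $q=(\widehat s,\psi(\widehat s))$. Then $q\sim p$ and $\widehat w=\psi(\widehat s)+O(\mu)$. Perform one Newton step,

$$
\widehat w\leftarrow\widehat w-(\partial g/\partial w)^{-1}g(\widehat s,\widehat w).
$$

The Newton remainder is $O(\mu^2)$. Since $g(\widehat s,\widehat w)=O(\mu)$, the errors from forming and applying the inverse Jacobian are also $O(\mu^2)$. Evaluating $g$ and performing the subtraction contribute at most $c\mu$, where $c$ depends only on the fixed cover.

For small $\mu$ the new $\widehat w$ is thus within $2c\mu$ of $\psi(\widehat s)$. The boundary coordinates of $q$ are stored exactly. The fixed charts with $K=\max(2c,R+1)$ form the required format. ∎

### 5.3. Blowing up in floating-point arithmetic

Let $Z\subsetneq X$ be smooth and closed. Its blow-up $\pi:X'\to X$ is *admissible* if near each point of $Z$ there are regular functions $h_1,\dots,h_s$ with independent differentials such that $D$ is defined by a product of some of them, and $Z$ by the vanishing of some of them.

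With $D'=\pi^{-1}(D\cup Z)$, this gives a morphism of models $(X',D')\to(X,D)$. We allow $Z$ to be a divisor, in which case only the boundary changes.

We use the following form of Hironaka's theorem [12]. It is the resolution of the marked ideal $(X,\mathcal I,D,1)$ in [23]; see also [15, Chapter 3].

**Theorem 5.3 (Principalization; Hironaka).** *Let $(X,D)$ be a model and $\mathcal I$ a nonzero coherent ideal sheaf on $X$. After a finite sequence of admissible blow-ups, the pull-back of $\mathcal I$ is locally generated by a monomial in the equations of the boundary components.*

The inverse of a blow-up can be arbitrarily ill-conditioned near its center. The key fact is that it can nevertheless be evaluated stably.

**Lemma 5.4 (Lifting).** *Let $\pi:X'\to X$ be an admissible blow-up. A bounded algorithm converts a description of $p\in X(\mathbb R)$ into a description of some $p'\in X'(\mathbb R)$ with $\pi(p')\sim p$.*

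*Proof.* We work near a point $p_0$. If $p_0\notin Z$, then $\pi^{-1}$ is regular there and has the local form (5.1), so we proceed as in Lemma 5.1.

Let $p_0\in Z$. Choose functions $h=(h_1,\dots,h_s)$ as above on an affine neighborhood $V_0$, with $Z=\{h_i=0:i\in J\}$. Let $y$ be generators of the coordinate ring of $V_0$. By (5.1), we can compute the $h_i$ that define components of $D$ with relative error $O(\mu)$. We compute the other $h_i$, and $y$, with absolute error $O(\mu)$. Call the results $\widehat h$ and $\widehat y$.

Since $h$ is a submersion, there is a real point $q$ at distance $O(\mu)$ from $p$ such that

$$
h(q)=\widehat h\quad\text{exactly}.
$$

Near $p_0$, each boundary coordinate of the input chart is either a unit, or a unit times one of the $h_i$ computed with small relative error. Hence $q\sim p$.

Choose $j\in J$ with $|\widehat h_j|$ largest. For $i\in J\setminus\{j\}$ put $t_i=\widehat h_i/\widehat h_j$, or $t_i=0$ if $\widehat h_j=0$. Then $|t_i|\le1$, and $p'=(q,t)$ is a real point of the standard affine piece

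$$
V'=\{(v,t):v\in V_0,\ h_i(v)=t_ih_j(v)\text{ for }i\in J\setminus\{j\}\}
$$

of the blow-up.

On $V'$ the functions $h_j$, $t_i$ for $i\in J\setminus\{j\}$, and $h_i$ for $i\notin J$ have independent differentials, since together they are a base change of the submersion $h$. A product of some of them defines $D'$. With $y$ appended, they form a chart. Their values at $p'$ are known exactly or after one rounded division, and $\widehat y=y(q)+O(\mu)$. This is a description of $p'$. ∎

**Theorem 5.5 (Stable Evaluation of Rational Maps).** *Let $(X,D)$ and $(Y,E)$ be models, and let $\phi:X\dashrightarrow Y$ be a rational map whose image is not contained in $E$. From a description of $p\in X(\mathbb R)$, a bounded algorithm computes a description of a point $y\in Y(\mathbb R)$ such that $(q,y)$ lies in the Zariski closure of the graph of $\phi$ for some $q\sim p$.*

*Proof.* Embed $Y$ in projective space and apply Theorem 5.3 to the base ideal of $\phi$. This makes $\phi$ a morphism. Apply the theorem again to the pull-back of the ideal of $E$, which is nonzero by hypothesis. We obtain a composition $\pi:X'\to X$ of admissible blow-ups such that $\phi\circ\pi$ extends to a morphism of models $\phi'$.

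Use Lemma 5.4 once for each blow-up. This gives a description of $p'\in X'(\mathbb R)$ with $q=\pi(p')\sim p$. Lemma 5.1 then gives a description of $y=\phi'(p')$. ∎

**Corollary 5.6 (Mixed Stability for Polynomial Maps).** *For each fixed polynomial map $f:\mathbb R^m\to\mathbb R^k$ with rational coefficients, a bounded algorithm computes from $x$ a vector $y$ such that $y\approx f(x')$ for a single $x'\approx x$.*

*Proof.* Discard identically zero components, and apply Theorem 5.5 to the models $\mathcal P^m$ and $\mathcal P^k$. ∎

The perturbation of $x$ cannot be dropped. Demmel, Dumitriu and Holtz [6] studied which polynomials can be evaluated with small relative forward error in this model, and even $x_1+x_2+x_3$ cannot.

### 5.4. The fusion scheme

**Theorem 5.7 (Fusion of Every Order).** *For every $d$ there is a fusion scheme for real $d\times d$ matrices, singular ones included. From a floating-point matrix $A$, a bounded algorithm computes a record of some $A^\circ\approx A$.*

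*Proof.* Regard the matrices as the finite points of the model $\mathcal M=\mathcal P^{d^2}$. The minors define a rational map from $\mathcal M$ to a power of $\mathcal P$. As in the proof of Theorem 5.5, choose a composition $\pi:X\to\mathcal M$ of admissible blow-ups on which every minor is a morphism of models into $\mathcal P$.

Define a *record* of $A$ to be a standard description of a point $p\in X(\mathbb R)$ with $\pi(p)=A$. The format is fixed, so Lemma 5.1 gives (F1) with a fixed $c_0$. Since morphisms of models preserve $\sim$, we also have

$$
p\sim q,\ \ \pi(p)\text{ finite}\quad\Longrightarrow\quad\pi(q)\text{ finite},\ \ \pi(q)\simeq\pi(p).\tag{5.2}
$$

For (F2), consider the determinants of the rows of $I$, $B$ and $AB$, as polynomials in $A$ and $B$. Let $\Delta(A,B)$ list the $L$ of them that are not identically zero. Define

$$
\phi:X\times X\dashrightarrow X\times\mathcal P^L,\qquad
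\phi(p_1,p_2)=\bigl(\pi^{-1}(AB),\ \Delta(A,B)\bigr),
$$

where $A=\pi(p_1)$ and $B=\pi(p_2)$. Matrix multiplication is dominant and $\pi$ is birational. Hence $\phi$ is a well-defined rational map, and its image is not contained in the boundary.

Records of $A$ and $B$ together describe a point $(p_1,p_2)$ of $X\times X$. Apply Theorem 5.5, and then Lemma 5.1 to the projections. We obtain descriptions of $y\in X(\mathbb R)$ and of the components of $t\in\mathcal P^L$, where $(y,t)$ lies in the closure of the graph over some $(q_1,q_2)$ with $q_i\sim p_i$. By (5.2), the matrices $A'=\pi(q_1)$ and $B'=\pi(q_2)$ satisfy $A'\simeq A$ and $B'\simeq B$.

On the part of the closed graph lying over finite matrices, both sides of each identity

$$
\pi(y)=A'B',\qquad t=\Delta(A',B')
$$

are morphisms. The identities hold on a dense open subset, so they hold everywhere on that part. The description of $t$ therefore gives the required table. Lemma 5.2 converts the description of $y$ into a record of a matrix $C$, and $C\simeq A'B'$ by (5.2).

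Finally, a floating-point matrix $A$ gives a description of a point of $\mathcal M$. Lemma 5.4, repeated, followed by Lemma 5.2, gives a record of a matrix whose entries are $\approx$ those of $A$. ∎

The blow-ups depend only on $d$. They are chosen once and become part of the program.

## 6. Numerical Stability

### 6.1. Linear recurrences

**Theorem 6.1 (Componentwise Backward Stability in Logarithmic Depth).** *For every $d$ there are constants $C_d$ and $\mu_d>0$ and a deterministic algorithm with the following property in the model of Section 2.3, whenever $\mu\le\mu_d$. Given any floating-point data $A_k\in\mathbb R^{d\times d}$, $b_k\in\mathbb R^d$ and $\widehat x_0\in\mathbb R^d$, it computes $\widehat x_1,\dots,\widehat x_n$ such that*

$$
\widehat x_k=(A_k+\Delta A_k)\widehat x_{k-1}+b_k+\Delta b_k,\qquad
|\Delta A_k|\le C_d\,\mu|A_k|,\quad|\Delta b_k|\le C_d\,\mu|b_k|.
$$

*It uses at most $C_dn$ operations and has depth at most $C_d\log(2n)$.*

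*Proof.* Suppose first that all $b_k=0$. Theorem 5.7 supplies a fusion scheme and records of matrices $A_k^\circ\approx A_k$. Theorem 3.3 gives

$$
\widehat x_k=D_kA_k^\circ D_k'\,\widehat x_{k-1}
$$

with diagonal $D_k,D_k'=I+O(\mu)$. Since $D_kA_k^\circ D_k'\approx A_k$, this is the claim.

In general, apply this case to the matrices $\left[\begin{smallmatrix}A_k&b_k\\0&1\end{smallmatrix}\right]$ and the initial vector $(\widehat x_0,1)$. The computed vectors $(y_k,e_k)$ satisfy $e_k\approx e_{k-1}$, so $e_k\neq0$. They also satisfy

$$
\frac{y_k}{e_k}=\frac{e_{k-1}}{e_k}\left(A_k'\frac{y_{k-1}}{e_{k-1}}+b_k'\right),\qquad A_k'\approx A_k,\quad b_k'\approx b_k.
$$

Return $\widehat x_k=\operatorname{fl}(y_k/e_k)$. The factor $e_{k-1}/e_k$ and the errors of these divisions are absorbed into $A_k'$ and $b_k'$. ∎

No relation between $n$ and $\mu$ is needed.

**Corollary 6.2 (Banded Triangular Systems).** *Let $L$ be a real nonsingular triangular matrix of fixed bandwidth. With $O(n)$ operations and depth $O(\log n)$ one can compute $\widehat x$ such that*

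$$
(L+\Delta L)\widehat x=b,\qquad|\Delta L|\le O(\mu)|L|.
$$

*Proof.* Let $d$ be the bandwidth. Divide each equation by its diagonal entry, and apply Theorem 6.1 with the last $d$ unknowns as the state. Take each unknown from the state in which it first appears. It is copied at most $d$ times, with relative error $O(\mu)$ each time. Each equation therefore holds with relative perturbations $O(\mu)$ in its coefficients and right-hand side. Rescaling the equation removes the perturbation of the right-hand side. ∎

### 6.2. The unitary sweep

The rest of this section uses only the explicit algorithm of Corollary 4.3. As in [1], the input is nearly-unitary:

$$
|u_k|^2+vv_k=1+O(\mu),\qquad|\rho|^2=1+O(\mu),\qquad vv_k>0\ \ (k<n),\qquad vv_n=0.\tag{6.1}
$$

For the analysis, let $u_k^\circ=u_k/\sqrt{|u_k|^2+vv_k}$ and $vv_k^\circ=1-|u_k^\circ|^2$ for $k<n$. Then $vv_k^\circ\approx vv_k$.

The entries and determinant of $M_k=M(u_k^\circ)$ are available with relative error $O(\mu)$, without square roots. The only entry that needs care is handled by a version of Gragg's device [10]:

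$$
1-|\operatorname{Re}u_k^\circ|\approx\frac{vv_k+(\operatorname{Im}u_k)^2}{1+|\operatorname{Re}u_k|}.
$$

Define $h(\zeta)=1+\zeta$ if $\operatorname{Re}\zeta\ge0$, and $h(\zeta)=i(1-\zeta)$ otherwise. For $|\zeta|=1$ we have $h(\zeta)/\overline{h(\zeta)}=\zeta$ and $|h(\zeta)|\ge\sqrt2$.

**Algorithm 6.3 (Parallel Square-Root-Free Sweep).**

1. Compute $\kappa=h(-\rho)$ and $\tau=h(u_n)$. Let $K$ and $G$ be the real $2\times2$ matrices of multiplication by $\kappa$ and $\overline\tau$.
2. Apply Corollary 4.3 to the sequence $M_1,K,\dots,M_{n-1},K,G$, starting from $w_0=\kappa$. Let $w_k$ be the vector following the $k$th copy of $K$, and let $f$ be the final vector. Put $w_n=2\kappa\operatorname{Re}(f)/\overline\tau$.
3. Apply Corollary 4.3 to the matrices $\left[\begin{smallmatrix}\delta_k&|w_k|^2\\0&1\end{smallmatrix}\right]$ for $k<n$, starting from $(|\kappa|^2,1)$. Let $N_k$ be the ratio of the two components of the $k$th vector. Put $N_n=|w_n|^2$.
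4. Evaluate (2.3) and the third line of (2.1), for all $k$ at once. Put $\widehat u_n=u_n$.

**Theorem 6.4 (Stability of Algorithm 6.3).** *Under (6.1), Algorithm 6.3 takes $O(n)$ operations, has depth $O(\log n)$, and computes no square roots. Moreover:*

*(a) For each $k$, the computed inputs and outputs of the $k$th turnover agree with those of an exact turnover (2.1) on exactly unitary data. The differences are $O(\mu)$, absolute in the complex parameters and relative in the stored squares.*

*(b) If $n\mu$ is sufficiently small, there are a unitary Hessenberg matrix $U'$ and a unimodular shift $\rho'=\rho+O(\mu)$ such that the parameters of $U'$ and of its exact QR iterate satisfy*

$$
u_k'=u_k+O(k\mu),\qquad vv_k'\approx vv_k,\qquad
\widehat u_k'=\widehat u_k+O(k\mu),\qquad\widehat{vv}_k'=\widehat{vv}_k(1+O(k\mu)).
$$

*Proof.* The cost follows from Corollary 4.3. Using the computed $\kappa$ and $\tau$, put $\rho'=-\kappa/\overline\kappa$, $u_n^\circ=\tau/\overline\tau$ and $vv_n^\circ=0$. Then $\rho'=\rho+O(\mu)$ and $u_n^\circ=u_n+O(\mu)$.

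Vectors of $\mathbb R^2$ related by $\approx$ differ, as complex numbers, by a complex factor $1+O(\mu)$. For $k<n$, the links through $M_k$ and $K$ therefore give

$$
w_k=(1+\alpha_k)\,\kappa\,(y+u_k^\circ\overline y),\qquad y=(1+\beta_k)w_{k-1},
$$

with complex $\alpha_k,\beta_k=O(\mu)$. The same holds for $k=n$. Indeed, the link through $G$ gives $\operatorname{Re}f\approx\operatorname{Re}(\overline\tau y)$ for some $y\approx w_{n-1}$, and $y+u_n^\circ\overline y=2\operatorname{Re}(\overline\tau y)/\overline\tau$.

Put $\theta_k=(1+\alpha_k)(1+\beta_k)$ and $u_k^\sharp=u_k^\circ(1+\overline\beta_k)/(1+\beta_k)$. Then

$$
w_k=\theta_k\,\kappa\,(w_{k-1}+u_k^\sharp\overline w_{k-1}),\qquad
\theta_k=1+O(\mu),\qquad|u_k^\sharp|=|u_k^\circ|,\qquad u_k^\sharp=u_k+O(\mu).\tag{6.2}
$$

In particular $w_k\neq0$ for $k<n$. All quantities in step 3 are nonnegative, so its links give

$$
N_k\approx|w_k|^2+|\kappa|^2vv_k^\circ N_{k-1}.\tag{6.3}
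$$

For (a), note that (6.3) implies $cc_{k-1}+ss_{k-1}\approx1$. Divide both numbers by their sum. Apply the exact turnover to the results, with the other inputs $w_{k-1}/\overline w_{k-1}$, $u_k^\sharp$, $vv_k^\circ$ and $\rho'$. By (6.2), this turnover has

$$
z_k=\frac{w_k}{\theta_k\kappa w_{k-1}}.
$$

Repeating the proof of Lemma 2.1 with this formula and (6.3) gives (2.3) up to factors $1+O(\mu)$. The third line of (2.1) then gives $\widehat{vv}_{k-1}$ up to such a factor. It gives $\widehat u_{k-1}$ up to an absolute error $O(\mu)$, since both of its terms are bounded by one.

For (b), let $\Theta_k=\theta_1\cdots\theta_k=1+O(k\mu)$, with $\Theta_0=1$, and define

$$
w_k'=w_k/\Theta_k,\qquad u_k'=u_k^\sharp\,\overline\Theta_{k-1}/\Theta_{k-1},\qquad vv_k'=vv_k^\circ.
$$

These parameters are exactly unitary and satisfy the stated input bounds. Dividing (6.2) by $\Theta_k$ shows that $w_k'$ satisfies the first recurrence of (2.2) exactly for $U'$ and $\rho'$.

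Let $N_k'$ solve the second recurrence exactly. We have $|w_k'|^2=|w_k|^2(1+O(k\mu))$, and all terms in (6.3) are nonnegative. Induction gives $N_k'=N_k(1+O(k\mu))$. The output bounds now follow from Lemma 2.1 and the third line of (2.1). ∎

Part (a) is a guarantee of the same kind and order as the one proved for the sequential turnover in [1, Lemma 5.1 and Corollary 5.2]. It shows that the output is again nearly-unitary. The renormalization of [1, Section 4.2] can then be applied to all cores simultaneously before the next sweep.

### 6.3. The tridiagonal sweep

**Theorem 6.5 (Sturm Sequences and Tridiagonal QR).** *Let $T$ be an unreduced symmetric tridiagonal matrix and $\rho$ a real shift. With $O(n)$ operations, depth $O(\log n)$ and no square roots, one can compute numbers $\chi_k$ that are the exact leading principal minors of $T'-\rho I$, where $T'$ is symmetric tridiagonal and*

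$$
a_k'-\rho\approx a_k-\rho,\qquad bb_k'\approx bb_k.
$$

*In particular, the resulting Sturm count is exact for $T'$. If $n\mu$ is sufficiently small, the QR iterate of $T'$ with shift $\rho$ is obtained at the same cost, with errors $O(n\mu)(\|T\|+|\rho|)$ on the diagonal and relative errors $O(n\mu)$ in the squared off-diagonal entries.*

*Proof.* Apply Corollary 4.3 to the matrices

$$
\begin{bmatrix}a_k-\rho&-bb_{k-1}\\1&0\end{bmatrix},
$$

whose determinants are $bb_{k-1}$, starting from $(1,0)$. Let the computed vectors be $(\chi_k,q_k)$. The second row of each link gives $q_k\approx\chi_{k-1}$. Substituting this into the first row of the next link gives the first recurrence of (2.4) exactly, with coefficients $a_k'-\rho$ and $bb_{k-1}'$ as stated.

Compute $N_k$ as in step 3 of Algorithm 6.3, so that $N_k\approx\chi_k^2+bb_k'N_{k-1}$. By nonnegativity, $N_k$ has relative error $O(k\mu)$ with respect to its exact value for $T'$. The same is then true of $\gamma_k$ and $\widehat{bb}_k$. The bound on the diagonal follows from (2.5) and $|\gamma_k|\le\|T'-\rho I\|$ for the exact values. ∎

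## 7. Conclusions

In the standard model of arithmetic, linear recurrences of fixed order have no asymptotic trade-off between parallelism and stability. Linear work, logarithmic depth and a componentwise backward error independent of $n$ are attainable together, deterministically and in working precision. The explicit case of order two gives square-root-free unitary and tridiagonal QR sweeps of logarithmic depth. In the unitary case, each turnover keeps the $O(\mu)$ error of the sequential algorithm.

Several limitations remain. The QR results concern one sweep and do not address the number of sweeps. The parallel sweep needs a constant factor more arithmetic than the sequential one and a wider exponent range, and we have not tested it numerically. In Theorem 6.1 we have no useful estimate of $C_d$ or $\mu_d$, so for $d\ge3$ it is an existence result. A fusion scheme whose cost and error are polynomial in $d$ would make it a practical one.
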